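\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\newenvironment{proof}{\noindent {\em Proof:}}{\hfill$\blacksquare$\vskip \belowdisplayskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Cost of Targeting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhawalkar, Hummel and Vassilvitskii showed that giving targeting data to all advertisers can leave them worse off. We determine how much worse when the data adds to each advertiser's value an i.i.d.\ increment that is independent of the initial values. In a second price auction with $m+1$ advertisers and no reserve, the advertisers keep in expectation at least a fraction
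\[
\rho_m=\min_{0\le p\le 1}\big(p+(1-p)^m\big)\sim \frac{\ln m}{m}
\]
of their total surplus, and this constant is exact for every $m$. The same constant is exact for VCG auctions with any number of slots and $m$ losers, over a class of markets that includes matroid constraints and assignment markets. With one slot, it is asymptotically attained even when the advertisers are symmetric and buying the data is a dominant strategy. Also with one slot, the worst case is asymptotic to $\sqrt{2/m}$ for log-concave increments and to $1/(2\ln m)$ for Gaussian ones. Finally, we show that the guarantee weakens when increments differ across slots, and disappears when they may depend on the initial values or have different distributions.
\end{abstract}

\section{Introduction}

An advertiser's profit in an auction comes from wanting an impression more than anyone else does. Targeting data helps her find the impressions she wants, but it does the same for her competitors. Consider three airlines bidding for a user whom the first values at \$2 and the other two at \$1. The first airline wins and keeps \$1. Now let a data provider tell each airline whether the user likes its routes, which moves each value up or down by fifty cents according to an independent fair coin. The ad is now better matched to the user, yet the expected total profit of the airlines falls to seventy-five cents. Could other data have done more damage? What if there are a hundred airlines, or several slots on the page?

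Bhawalkar, Hummel and Vassilvitskii~\cite{BHV14} studied the sign of this effect. With two advertisers and independent values, each one gains from the other's data (their Theorem~4.1). With three or more, a small refinement of low values that is given to everyone reduces the advertisers' payoffs (their Theorem~4.4). We ask how far the first statement extends in approximate form, or equivalently, how large the loss in the second can be made.

If the refinement may depend on the initial value, as theirs does, a simple example shows that almost everything can be lost. We therefore study data about a new attribute of the user: each value $v_i$ becomes $v_i+\epsilon_i$, where the increments $\epsilon_i$ are i.i.d.\ and independent of the initial values. One might expect such data to spread the bids apart and so help the advertisers. It can in fact destroy most of their surplus, but there is a limit that depends only on the number of losers. All auctions below are VCG auctions without reserve prices. The results are as follows.

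{\em Model and Basics} (Sections \ref{sec:model} and \ref{sec:basics}). With $k$ identical slots and $m$ losers, binary data can reduce the surplus to a fraction $\rho_m\sim(\ln m)/m$ of its former level. A symmetry argument, which needs only exchangeable increments, guarantees a fraction $2/(m+1)$. No analysis of one advertiser at a time can beat the order $1/m$.

{\em Independent Data} (Section \ref{sec:main}). Our main result is that for i.i.d.\ increments the binary example is exactly the worst case, for every $k$ and $m$. In particular, the airlines above could not have done worse. The bound allows arbitrary initial values and any distribution of increments. It covers matroid constraints and markets with heterogeneous slots, provided each advertiser's increment is the same for all slots.

{\em Game Theoretic Setting} (Section \ref{sec:game}). With one slot and $n$ advertisers, the fraction $(1+o(1))(\ln n)/n$ already occurs for i.i.d.\ initial values, in the unique equilibrium of the data buying game of~\cite{BHV14}.

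{\em Other Kinds of Data} (Section \ref{sec:other}). With one slot, the worst case is $(1+o(1))\sqrt{2/n}$ for increments with a log-concave density and $(1+o(1))/(2\ln n)$ for Gaussian increments. In an assignment market with $k\le n/2$ slots and slot-specific increments, it lies between $1/(k(n+1))$ and $O((\ln n)/(kn))$. We do not close this last logarithmic gap. Three further examples show that no positive guarantee survives if other assumptions are dropped.

\subsection{Related Work}

The closest work is~\cite{BHV14}, from which we take the question and the data buying game. Most other work on information in private value auctions concerns the publisher's revenue~\cite{Board09,Fu12,HM16}. In particular, \cite{BHMSW22} shows that a seller who controls the bidders' information should pool high values so as to create competition at the top. Our binary examples also remove surplus by creating ties at the top, although they do so by adding information.

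Some conditions are known under which information helps symmetric bidders. \cite{GP10} shows that the winner's rent increases when signals become more precise in a sense based on the dispersive order. By~\cite{LT81}, adding an independent variable to one with a log-concave density increases it in that order. Together these cover i.i.d.\ log-concave \emph{initial values}, whereas we make no assumption on the initial values. The dependence of margins and bidder surplus on the tail of a fixed distribution is studied in~\cite{Bax20,Gabaix16}. We know of no earlier worst-case bound on the fraction of surplus that survives the data.

Our main proof uses two classical tools. One is that bidders are substitutes in assignment markets~\cite{Shapley62}, and more generally in valuated matroids~\cite{DW92}. The other is the Loomis--Whitney inequality~\cite{LW49,Finner92}. The consequence we draw from it, Lemma~\ref{l:lw}, is a close relative of an inequality for monotone systems in reliability theory~\cite{BEM66}.

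\section{Preliminaries}
\label{sec:model}

A set $N$ of $n$ advertisers competes for $k<n$ slots, and we write $m=n-k$. Each advertiser receives at most one slot, and all slots are filled. For a set $S$ of $k$ advertisers, $\omega(S)$ is the largest total initial value of giving the slots to $S$, with $\omega(S)=-\infty$ if $S$ is infeasible. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. We call $\omega$ a \emph{market} if every advertiser is left out of some feasible set and the following exchange property holds: for all feasible $S,S'$ and $i\in S\setminus S'$, there is $j\in S'\setminus S$ with
\begin{equation}\label{e:exchange}
\omega(S)+\omega(S')\le \omega(S-i+j)+\omega(S'-j+i).
\end{equation}
This is the axiom defining a valuated matroid~\cite{DW92}.

The basic example has $k$ identical slots and $\omega(S)=\sum_{i\in S}v_i$. One may also restrict $S$ to the bases of a matroid without coloops, by the symmetric basis exchange property. In an \emph{assignment market}, advertiser $i$ has value $v_{is}$ for slot $s$, and $\omega(S)$ is the value of the best matching of $S$ to the slots. To check \eqref{e:exchange} there, superimpose the best matchings of $S$ and $S'$ and swap them along the alternating path that starts at $i$.

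The data adds an increment $x_i$ to advertiser $i$'s value for being shown. Given $x\in\R^n$ and disjoint $I,J\subseteq N$, let
\[
W(I,J)=\max\Big\{\omega(S)+\sum_{i\in S}x_i \;:\; I\subseteq S,\ S\cap J=\emptyset\Big\}
\]
be the best welfare when $I$ must win and $J$ must lose. It is $-\infty$ if no such $S$ is feasible. Values are private and advertisers bid truthfully in the VCG auction. The utility of advertiser $i$ and the advertisers' \emph{surplus} are thus
\[
u_i(x)=W(\emptyset,\emptyset)-W(\emptyset,\{i\}),\qquad U(x)=\sum_{i\in N}u_i(x).
\]
For one slot this is the second price auction, and $U$ is the gap between the two highest bids. For $k$ identical slots, if $n_t$ is the number of bids above $t$, then
\begin{equation}\label{e:levels}
U=\int_{-\infty}^{\infty} n_t\,\one[n_t\le k]\,dt .
\end{equation}

Unless stated otherwise, the increments $\epsilon_1,\dots,\epsilon_n$ are i.i.d.\ with finite mean and cdf $F$, and $\bar F=1-F$. We compare $\E\,U(\epsilon)$ with the surplus $U(0)$ without data, and call their ratio the \emph{retained fraction}. The market is fixed. By conditioning, our lower bounds also apply to initial values drawn from any joint distribution that is independent of the data.

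Adding a common constant to all values or to all increments changes no utility. Every example with bounded increments can therefore be shifted to have mean-zero data and nonnegative values, in which case filling all slots is efficient.

Finally, fix a set $B$ that maximizes $\omega$, the \emph{initial winners}. Note that $U(0)=\sum_{i\in B}u_i(0)$. The \emph{rivals} of $i\in B$ are the losers who could replace her:
\[
R_i=\{j\notin B:\ B-i+j \text{ is feasible}\},\qquad m_i=|R_i|\le m .
\]
Applying \eqref{e:exchange} to $B$ and a feasible set that omits $i$ shows that $m_i\ge1$. Hence $W(I,\emptyset)$ and $W(I,\{j\})$ are finite whenever $I\subseteq B$ and $j\notin I$.

\section{Surplus Basics}
\label{sec:basics}

We first give the example that will turn out to be extremal. We then see how much can be proved by following a single advertiser.

\subsection{Binary Data}

Let $\rho_m=\min_{0\le p\le1}(p+(1-p)^m)$, which is nonincreasing in $m$. We have $\rho_1=1$. For $m\ge2$ the minimum is attained at $1-p=m^{-1/(m-1)}$, so
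\begin{equation}\label{e:rho}
\rho_m=1-\frac{m-1}{m}\,m^{-1/(m-1)}=\frac{\ln m+1+o(1)}{m}.
\end{equation}
For example, $\rho_2=3/4$, $\rho_3\approx0.615$ and $\rho_9\approx0.325$.

\begin{lemma}\label{l:example}
For all $k,m\ge1$, there are initial values for $k$ identical slots and $k+m$ advertisers, and i.i.d.\ binary increments, whose retained fraction is $\rho_m$.
\end{lemma}
\begin{proof}
Let $k$ strong advertisers have value $1$ and $m$ weak advertisers have value $0$, so that $U(0)=k$. Each advertiser is \emph{lucky} with probability $p$. Her increment is $1$ if she is lucky and $0$ otherwise. We apply \eqref{e:levels}. For $t\in[1,2)$, $n_t$ counts the lucky strong advertisers, so these levels contribute $kp$ in expectation. For $t\in[0,1)$, $n_t$ is $k$ plus the number of lucky weak advertisers, so these levels contribute $k(1-p)^m$. No other level contributes. It remains to choose the minimizing $p$.
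\end{proof}

For large $m$, the harmful data marks a segment that is rare for any one advertiser, but common enough that some weak advertiser is almost always lucky. That advertiser raises the price of every slot to the initial value of the strong ones.

\subsection{Individual Advertisers}

The next lemma bounds the increment that an initial winner needs in order to keep winning, even when some other initial winners are promised a slot.

\begin{lemma}\label{l:threshold}
Let $I\subset B$ and $i\in B\setminus I$, and put $T=x_i+W(I,\{i\})-W(I+i,\emptyset)$. Then $T$ depends only on the $x_j$ with $j\notin I+i$, and
\[
T\le\max_{j\in R_i}x_j-u_i(0).
\]
\end{lemma}
\begin{proof}
The increments of $I+i$ cancel in the definition of $T$. Let $S$ attain $W(I,\{i\})$. By \eqref{e:exchange}, some $j\in S\setminus B$ satisfies $\omega(B)+\omega(S)\le\omega(B-i+j)+\omega(S-j+i)$. Then $j\in R_i$ and $\omega(B-i+j)\le\omega(B)-u_i(0)$, so $\omega(S)\le\omega(S-j+i)-u_i(0)$. The set $S-j+i$ contains $I+i$. Adding the increments gives $W(I,\{i\})\le W(I+i,\emptyset)-x_i+x_j-u_i(0)$.
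\end{proof}

\begin{theorem}\label{t:exchangeable}
Suppose the increments are exchangeable, but not necessarily independent. Then in every market, $\E\,u_i(\epsilon)\ge\frac{2}{m_i+1}u_i(0)$ for all $i\in B$. With one slot, the smallest retained fraction for such data is exactly $2/n$.
\end{theorem}
\begin{proof}
Let $g=u_i(0)$ and $C=R_i+i$. For $l\in C$, let $Z_l=(g+\epsilon_l-\max_{j\in C-l}\epsilon_j)^+$. Lemma~\ref{l:threshold} with $I=\emptyset$ gives $u_i(\epsilon)=(\epsilon_i-T)^+\ge Z_i$. If the two largest increments in $C$ differ by $d$, then $\sum_l Z_l\ge(g+d)+(g-d)=2g$. All $Z_l$ have the same mean, which proves the bound.

For tightness, take initial values $(1,0,\dots,0)$ and add $1$ to the value of one uniformly random advertiser. The surplus is $2$ with probability $1/n$ and is $0$ otherwise.
\end{proof}

This leaves a gap of order $\ln m$ to Lemma~\ref{l:example}. Independence does not close it for an individual advertiser.

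\begin{observation}\label{o:individual}
With one slot and i.i.d.\ increments, the initial winner may keep less than a fraction $2.51/m$ of her utility.
\end{observation}
\begin{proof}
Take initial values $(1,0,\dots,0)$ and increments uniform on $\{0,-1,\dots,-(m-1)\}$. For $t\in[-r,1-r)$, advertiser $1$ is the only one above $t$ with probability $\frac{r+1}{m}(1-\frac rm)^m$. Summing over $0\le r<m$ gives
\[
\E\,u_1(\epsilon)\le\frac1m\sum_{r\ge0}(r+1)e^{-r}=\frac{1}{m(1-1/e)^2}<\frac{2.51}{m}.
\]
\end{proof}

\section{Independent Data}
\label{sec:main}

By Observation~\ref{o:individual}, a tight bound must count the gains of advertisers who lost initially. With several slots the winners share their rivals, and we must avoid counting those gains more than once. We do this by promising slots to the initial winners one at a time and recording how much surplus each promise removes.

\subsection{Dividing the Surplus}

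For $I\subseteq B$, let
\[
U^I=\sum_{j\notin I}\big(W(I,\emptyset)-W(I,\{j\})\big)
\]
be the surplus of the remaining advertisers when $I$ must win. Then $U^\emptyset=U(x)$ and $U^B=0$.

\begin{lemma}\label{l:divide}
Let $I$, $i$ and $T$ be as in Lemma~\ref{l:threshold}. For $j\notin I+i$, put
\[
T_j=x_i+W(I,\{i,j\})-W(I+i,\{j\})\in\R\cup\{-\infty\}.
\]
Then $T_j$ depends only on the increments outside $I+i+j$, it satisfies $T_j\le T$, and
\[
U^I-U^{I+i}=\int_{-\infty}^{\infty}\Big(\one[x_i>t]\,\one[T\le t]+\one[x_i\le t]\sum_{j\notin I+i}\one[T_j\le t<T]\Big)\,dt .
\]
\end{lemma}
\begin{proof}
The increments of $I+i$ cancel in $T_j$, and $x_j$ does not appear. Among sets containing $I$, let $w_{11},w_{10},w_{01},w_{00}$ be the best welfare when the set contains both $i$ and $j$, only $i$, only $j$, and neither. We claim that $w_{11}+w_{00}\le w_{01}+w_{10}$. This is trivial if the left side is $-\infty$. Otherwise, use \eqref{e:exchange} to move $i$ from a set attaining $w_{11}$ to a set attaining $w_{00}$. Both new sets contain $I$, and the total of the increments is unchanged, which proves the claim. Since $w_{10}$ is finite, it follows that
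\[
T_j-x_i=w_{00}-w_{10}\le\max(w_{00},w_{01})-\max(w_{10},w_{11})=T-x_i .
\]

Next, maximizing over whether $i$ wins gives
\begin{align*}
W(I,\emptyset)&=W(I,\{i\})+(x_i-T)^+=W(I+i,\emptyset)+(T-x_i)^+,\\
W(I,\{j\})&=W(I+i,\{j\})+(T_j-x_i)^+ .
\end{align*}
Therefore
\[
U^I-U^{I+i}=(x_i-T)^++\sum_{j\notin I+i}\big((T-x_i)^+-(T_j-x_i)^+\big).
\]
Because $T_j\le T$, this equals the stated integral.
\end{proof}

The sum in Lemma~\ref{l:divide} counts the advertisers whose departure would bring the threshold $T$ down to $t$ or below. Independence gives a lower bound on its mean. We use the Loomis--Whitney inequality for product measures~\cite{LW49,Finner92}: if the events $A,A_1,\dots,A_r$ are determined by independent variables $X_1,\dots,X_r$, and each $A_j$ contains $A$ and does not depend on $X_j$, then $\prod_j\Pr[A_j]\ge\Pr[A]^{r-1}$ whenever $\Pr[A]>0$. Below, $Q\ln(1/Q)$ is read as $0$ when $Q=0$.

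\begin{lemma}\label{l:lw}
For such events, with $Q=\Pr[A]$, we have $\sum_j\Pr[A_j\setminus A]\ge Q\ln(1/Q)$.
\end{lemma}
\begin{proof}
We may assume $Q>0$. Since $z-1\ge\ln z$,
\[
\sum_j\Pr[A_j\setminus A]=Q\sum_j\Big(\frac{\Pr[A_j]}{Q}-1\Big)\ge Q\ln\frac{\prod_j\Pr[A_j]}{Q^r}\ge Q\ln\frac1Q .
\]
\end{proof}

\subsection{The Exact Guarantee}

The last ingredient is a numerical inequality. Its right side is chosen so that it telescopes when we integrate over $t$.

\begin{lemma}\label{l:scalar}
Let $m\ge1$ be an integer, $\rho=\rho_m$, $a,p\in[0,1]$ and $(1-p)^m\le Q\le1$. Then
\[
aQ+(1-a)\,Q\ln(1/Q)\ \ge\ \min(a,\rho)-\min(p,\rho).
\]
\end{lemma}
\begin{proof}
If $p\ge\rho$, the right side is at most $0$. Otherwise $Q>0$, and we must show that
\[
\Psi(a)=p+aQ+(1-a)\,Q\ln(1/Q)\ \ge\ \min(a,\rho).
\]
As $\Psi$ is affine, it suffices to check $a\in\{0,\rho,1\}$. Clearly $\Psi(0)\ge0$ and $\Psi(1)\ge p+(1-p)^m\ge\rho$. This settles the case $m=1$, where $\rho=1$.

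Let $m\ge2$ and write $Q=e^{-y}$ with $y\ge0$. Then $p\ge1-e^{-y/m}$, so
\[
e^y\big(\Psi(\rho)-\rho\big)\ \ge\ \rho+(1-\rho)(y+e^y)-e^{(1-1/m)y}.
\]
The right side vanishes at $y=0$. By \eqref{e:rho}, its derivative is nonnegative exactly when
\begin{equation}\label{e:amgm}
1+e^y\ge m^{1/(m-1)}e^{(1-1/m)y}.
\end{equation}
The weighted AM--GM inequality gives
\[
1+e^y=\frac1m\cdot m+\frac{m-1}{m}\cdot\frac{me^y}{m-1}\ \ge\ m^{1/m}\Big(\frac{m}{m-1}\Big)^{(m-1)/m}e^{(1-1/m)y}.
\]
Bernoulli's inequality gives $(1+\frac1{m-1})^{(m-1)^2}\ge m$, that is, $(\frac m{m-1})^{(m-1)/m}\ge m^{1/(m(m-1))}$. Since $\frac1m+\frac1{m(m-1)}=\frac1{m-1}$, these two bounds yield \eqref{e:amgm}. Hence $\Psi(\rho)\ge\rho$.
\end{proof}

\begin{theorem}\label{t:main}
In every market with $m$ losers, and for all i.i.d.\ increments,
\[
\E\,U(\epsilon)\ \ge\ \sum_{i\in B}\rho_{m_i}\,u_i(0)\ \ge\ \rho_m\,U(0).
\]
For every $k$ and $m$, the constant $\rho_m$ is the best possible.
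\end{theorem}
\begin{proof}
Fix $I\subset B$ and $i\in B\setminus I$, and let $g=u_i(0)$. Take $x=\epsilon$ and put $Q(t)=\Pr[T\le t]$. By Lemma~\ref{l:threshold}, $Q(t)\ge F(t+g)^{m_i}$.

By Lemma~\ref{l:divide}, the events $A=\{T\le t\}$ and $A_j=\{T_j\le t\}$ satisfy the hypotheses of Lemma~\ref{l:lw} for the variables $\epsilon_j$ with $j\notin I+i$. They are also independent of $\epsilon_i$. The integrand in Lemma~\ref{l:divide} is nonnegative, so we may take expectations inside the integral and obtain
\[
\E\big[U^I-U^{I+i}\big]\ \ge\ \int_{-\infty}^{\infty}\Big(\bar F(t)\,Q(t)+F(t)\,Q(t)\ln\frac1{Q(t)}\Big)\,dt .
\]
Let $\Phi(t)=\min(\bar F(t),\rho_{m_i})$. Lemma~\ref{l:scalar}, with $a=\bar F(t)$ and $p=\bar F(t+g)$, shows that the integrand is at least $\Phi(t)-\Phi(t+g)$. The function $\Phi$ is nonincreasing, with limits $\rho_{m_i}$ at $-\infty$ and $0$ at $+\infty$. Therefore
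\[
\E\big[U^I-U^{I+i}\big]\ \ge\ \int_{-\infty}^{\infty}\big(\Phi(t)-\Phi(t+g)\big)\,dt=\rho_{m_i}\,g .
\]
Now add the members of $B$ to $I$ one at a time, starting from the empty set. The left sides sum to $\E[U^\emptyset-U^B]=\E\,U(\epsilon)$, which proves the first inequality. The second holds because $m_i\le m$. Tightness is Lemma~\ref{l:example}.
\end{proof}

To see why independence gains a logarithm, think of one slot. If the best rival bid varies a lot, then it is often far ahead of the next one, and the rivals themselves earn surplus. To keep their surplus near $1/m$, the top rival bids must be nearly tied with probability about $1-1/m$. For independent rivals this requires about $\ln m$ of them at the top on average. The initial winner then draws an equally good increment with probability about $(\ln m)/m$, and when she does she keeps her lead.

The first inequality in Theorem~\ref{t:main} is local: a large market in which every winner has at most two rivals keeps three quarters of its surplus. The theorem also covers data about the value of a click.

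\begin{corollary}
Consider a VCG position auction with $k<n$ slots and click rates $\alpha_1\ge\dots\ge\alpha_k>0$. If the data adds i.i.d.\ increments to the values per click, the retained fraction is at least $\rho_{n-1}$.
\end{corollary}
\begin{proof}
Put $\alpha_{k+1}=0$. With or without any one advertiser, the welfare is the sum over $r\le k$ of $\alpha_r-\alpha_{r+1}$ times the welfare for $r$ identical slots. The same then holds for the surplus. Apply Theorem~\ref{t:main} to each term.
\end{proof}

\section{Game Theoretic Setting}
\label{sec:game}

Lemma~\ref{l:example} uses asymmetric advertisers and simply hands them the data. In the game of~\cite{BHV14}, the advertisers decide simultaneously whether to buy the data, before values are drawn, and then bid in a second price auction. Nearly the same loss occurs in a symmetric instance of this game.

\begin{theorem}\label{t:game}
For one slot and all large $n$, there are i.i.d.\ binary initial values, i.i.d.\ binary mean-zero increments, and a positive price at which buying the data is strictly dominant, such that the expected surplus when everyone buys is at most
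\[
\frac{\ln n+2\ln\ln n+O(1)}{n}
\]
times the expected surplus without data. This holds even before the price is subtracted.
\end{theorem}
\begin{proof}
Let each initial value be $2$ with probability $a$ and $1$ otherwise. Let each increment be $1-p$ with probability $p$ and $-p$ otherwise. Put $h(z)=nz(1-z)^{n-1}$. By \eqref{e:levels}, the expected surplus is $h(a)$ without the data and $h(ap)+h(a+p-ap)$ with it. The ratio is at most
\[
\frac{p}{(1-a)^{n-1}}+\Big(1+\frac pa\Big)(1-p)^{n-1}.
\]
Take $a=1/(n\ln n)$ and $p=(\ln n+2\ln\ln n)/n$. The first term is $p+O(1/n)$. The second is $O(\ln^2n)\cdot O(1/(n\ln^2 n))=O(1/n)$.

Now lower the high initial value to $2-\eta$, where $\eta\in(0,1)$ is small enough that the ratio changes by at most $1/n$. An advertiser's utility is convex in her own value, so by Jensen's inequality the data never lowers it, whatever the others do. The gain is strict if, with positive probability, her initial value is $1$ and the highest competing bid lies strictly between $1-p$ and $2-p$. This happens when all competitors without the data bid $1$ and all competitors with it bid $2-\eta-p$. The gain is thus positive for each of the finitely many choices of the others, and we may take any positive price below the smallest gain.
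\end{proof}

Together with Theorem~\ref{t:main}, this shows that the worst retained fraction for i.i.d.\ initial values is $(1+o(1))(\ln n)/n$. The advertisers face a prisoner's dilemma in which the loss is almost their entire surplus.

\section{Working with Other Kinds of Data}
\label{sec:other}

We now ask how the guarantee changes when the data is more regular, or less regular, than we have assumed.

\subsection{Log-Concave and Gaussian Data}

The binary examples produce exact ties. Smoother data is less harmful, but the retained fraction can still tend to zero. Throughout this subsection there is one slot, so $m=n-1$.

\begin{theorem}\label{t:logconcave}
With one slot, the infimum of the retained fraction over all initial values and all i.i.d.\ increments with a log-concave density is $(1+o(1))\sqrt{2/n}$.
\end{theorem}
\begin{proof}
For the upper bound, take initial values $(g,0,\dots,0)$ with $g=\sqrt{2/m}$, and increments uniform on $[0,1]$. Let $M$ be the highest rival bid. Advertiser $1$ earns at most $\E(g+1-M)^2/2=1/m+O(m^{-3/2})$. Her rivals earn at most the expected gap between their own two highest bids, which is $1/(m+1)$. Dividing by $g$ gives the bound.

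For the lower bound, shift and scale so that $v_1=1$ and $v_2=0\ge v_j$ for $j\ge3$. A log-concave density has log-concave $F$ and $\bar F$~\cite{BB05}. Thus $y=-\ln F$ is convex and nonincreasing. Let $Y(t)=\sum_{j\ge2}y(t-v_j)$. Where $Y(t)$ is finite, no rival bids above $t$ with probability $e^{-Y(t)}$, and exactly one does with probability $e^{-Y(t)}\sum_{j\ge2}(e^{y(t-v_j)}-1)\ge Y(t)e^{-Y(t)}$.

Fix $\delta\in(0,1/8)$. Since $F$ is continuous, there is $t_0$ with $Y(t_0)=1/\delta$. By \eqref{e:levels},
\begin{equation}\label{e:lc}
\E\,U(\epsilon)\ge\int_{t_0}^\infty\big(\bar F(t-1)+F(t-1)\,Y(t)\big)e^{-Y(t)}\,dt .
\end{equation}
We have $y(t_0)\ge Y(t_0)/m\ge1/m$, so $\bar F(t_0)\ge1/(2m)$. Let $-b$ be the right derivative of $y$ at $t_0$. Then $b>0$, because $y$ is convex and tends to $0$. We may assume that $\E\,U(\epsilon)\le\sqrt{2/m}$ and that $m$ is large in terms of $\delta$ alone. This has two consequences.

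First, $Y(t_0+\delta)<\delta$. Otherwise the interval $[t_0,t_0+\delta]$ would contribute at least $\delta^2e^{-1/\delta}$ to \eqref{e:lc}. The integrand is therefore at least $e^{-\delta}\bar F(t-1)$ for $t\ge t_0+\delta$.

Second, $\bar F(t_0-1)\le\delta$. Otherwise log-concavity would give $\bar F(t_0-\frac34)\ge\delta^{3/4}(2m)^{-1/4}$. The interval $[t_0+\delta,t_0+\frac14]$ would then contribute at least $\frac18e^{-\delta}\delta^{3/4}(2m)^{-1/4}$, which is again too much.

On $[t_0,t_0+\delta]$, the function $Y$ is $mb$-Lipschitz and falls from $1/\delta$ to below $\delta$, while $F(t-1)\ge1-\delta$. This interval thus contributes at least
\[
\frac{C_1}{mb},\qquad\text{where } C_1=(1-\delta)\int_\delta^{1/\delta}ze^{-z}\,dz .
\]
On $[t_0+\delta,t_0+1]$, convexity gives $y(t-1)\ge b(t_0+1-t)$. This interval contributes at least $e^{-\delta}\int_0^{1-\delta}(1-e^{-bz})\,dz$. As this is at most $\sqrt{2/m}$, we have $b\le\delta$, and so the contribution is at least $C_2b/2$ with $C_2=e^{-\delta}(1-\delta)^3$. Altogether,
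\[
\E\,U(\epsilon)\ge\frac{C_1}{mb}+\frac{C_2b}{2}\ge\sqrt{\frac{2C_1C_2}{m}} .
\]
Both constants tend to $1$ as $\delta\to0$.
\end{proof}

\begin{theorem}\label{t:gauss}
With one slot, the infimum of the retained fraction over all initial values and all i.i.d.\ Gaussian increments is at least $1/(2\ln n+2)$ and at most $(1+o(1))/(2\ln n)$.
\end{theorem}
\begin{proof}
Normalize the increments to be standard normal with density $f$, and let $L=\sqrt{2\ln n}$. The Mills ratio $r(z)=\bar F(z)/f(z)=\int_0^\infty e^{-zs-s^2/2}ds$ is decreasing and convex. We use the standard bounds $\E\max_i\epsilon_i\le L$ and $z/(1+z^2)\le r(z)\le1/z$ for $z>0$.

For every $c$ we have $\E(\epsilon_i-c)^+=\E[r(\epsilon_i)\one[\epsilon_i>c]]$. Hence, as in~\cite{Myerson81}, the expected surplus is the expectation of $r$ at the winner's increment. It follows that
\[
\E\,U(\epsilon)\ge\E\,r(\max_i\epsilon_i)\ge r(L)\ge\frac{L}{1+L^2}.
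\]
The initial winner alone earns at least $U(0)-L$ in expectation. Thus $U(0)\le\E\,U(\epsilon)+L\le(2+L^2)\,\E\,U(\epsilon)$, which is the lower bound.

For the upper bound, fix $\delta\in(0,\frac12)$, take initial values $(g,0,\dots,0)$ with $g=(1-2\delta)L$, and let $c=(1-\delta)L$. Since $\bar F(c)=n^{-(1-\delta)^2-o(1)}$, we have $F(c)^{m-2}\le\exp(-n^\delta)$ for large $n$. Advertiser $1$ earns
\[
\int\bar F(t-g)F(t)^m\,dt\le\E(\epsilon_1-\delta L)^++F(c)^{m-1}(c+1)=o(1/L).
\]
Let $M$ be the highest rival bid. The rivals earn at most the expected gap between their own two highest bids, which is
\[
\E\,r(M)\le\frac1c+\int_{-\infty}^c m\bar F F^{m-1}\,dt\le\frac1c+mF(c)^{m-2}\int F\bar F\,dt=\frac{1+o(1)}{c}.
\]
Divide by $g$ and let $\delta\to0$.
\end{proof}

\subsection{Slot-Specific Data}

So far an advertiser's increment has applied equally to all slots. In an assignment market, the data could instead change $v_{is}$ to $v_{is}+\epsilon_{is}$. We assume that the vectors $\epsilon_i\in\R^k$ are i.i.d.\ with finite mean, and allow any dependence among their coordinates. This costs a further factor of about $k$.

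\begin{theorem}\label{t:slots}
In an assignment market with slot-specific data, the retained fraction is at least $\frac{1}{k(n+1)}$. For every $k\le n/2$, it can be $O\big(\frac{\ln n}{kn}\big)$.
\end{theorem}
\begin{proof}
Let $K$ be the set of slots. Let $V(N',K')$ be the best value, after the data, of filling $K'$ with advertisers from $N'$. Advertisers and slots are complements~\cite{Shapley62}:
\[
V(N-i,K)-V(N-i,K-s)\le V(N,K)-V(N,K-s).
\]
(Adding a large constant to all values reduces this to the usual setting, in which slots may stay empty.) Let $i(s)$ hold slot $s$ in an optimal initial assignment, and let $P_s$ be the left side for $i=i(s)$. Then $P_s$ is independent of $\epsilon_{i(s)}$, and
\begin{equation}\label{e:own}
u_{i(s)}(\epsilon)\ge\big(v_{i(s)s}+\epsilon_{i(s)s}-P_s\big)^+ .
\end{equation}
Moreover, $V(N,K)-V(N,K-s)$ is at most the value obtained at $s$ in a fixed optimal final assignment. Hence $\sum_sP_s\le V(N,K)$.

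Let $M_s=\max_j\epsilon_{js}$, and let $l$ be any advertiser. The initial welfare without $l$ is $\sum_sv_{i(s)s}-u_l(0)$, so
\[
V(N,K)-u_l(\epsilon)=V(N-l,K)\le\sum_s\big(v_{i(s)s}+M_s\big)-u_l(0).
\]
It follows that $u_l(0)\le\E\,u_l(\epsilon)+\sum_s\E[v_{i(s)s}+M_s-P_s]$. By linearity, we may replace $M_s$ here by the maximum of $n$ fresh independent copies of $\epsilon_{i(s)s}$. A maximum is at most the sum of the positive parts, so by \eqref{e:own} the term for $s$ is at most $n\,\E\,u_{i(s)}(\epsilon)$. Thus $u_l(0)\le(n+1)\,\E\,U(\epsilon)$. Summing over the $k$ initial winners proves the lower bound.

For the example we may assume that $n$ is large and, by Lemma~\ref{l:example}, that $k\ge4$. Call three slots special and the others ordinary. Three \emph{flexible} advertisers have value $1$ for every slot, and $k-3$ \emph{rigid} advertisers have value $1$ for the ordinary slots. All other values are $0$, including those of the $m\ge n/2$ remaining \emph{weak} advertisers. Thus $U(0)=k$. Each advertiser is lucky with probability $p=3(\ln n)/m$, in which case her values for the special slots rise by $1$.

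Let $d$ be the number of lucky flexible advertisers, so that the welfare is at most $k+d$. Suppose that $d\le2$ and that at least four weak advertisers are lucky. Remove any one advertiser. The ordinary slots can still be filled by rigid and unlucky flexible advertisers, and the special slots by the remaining lucky flexible and lucky weak advertisers. This gives welfare $k+d$, or $k+d-1$ if the removed advertiser was lucky and flexible. Hence $U(\epsilon)\le d$ in this case. In all cases $U(\epsilon)\le2k$, since values lie in $[0,2]$. Therefore
\[
\E\,U(\epsilon)\le3p+2k\big(p^3+\Pr[\mathrm{Bin}(m,p)\le3]\big)=3p+O\Big(\frac{k\ln^3n}{n^3}\Big)=O\Big(\frac{\ln n}{n}\Big).
\]
\end{proof}

In the example, the data concerns only three slots. An advertiser who is displaced from one of them raises the price of all the others.

\subsection{Settings with No Guarantee}

\begin{observation}
The retained fraction can be arbitrarily close to $0$ in each of the following settings, all with mean-zero data.
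\begin{enumerate}
\item[(a)] There is one slot, and three advertisers receive independent increments with different distributions.
\item[(b)] There is one slot, and three advertisers have i.i.d.\ pairs $(v_i,\epsilon_i)$ with $\E[\epsilon_i\mid v_i]=0$.
\item[(c)] Four advertisers receive i.i.d.\ increments, and a VCG auction fills a page with either one large ad or two small ones.
\end{enumerate}
\end{observation}
\begin{proof}
For small $\delta>0$, let $D$ be the distribution that takes the value $\delta$ with probability $1-\delta$ and the value $\delta-1$ otherwise.

(a) Take initial values $(1+\delta,1,1)$. The first advertiser learns nothing, and the others draw from $D$. The surplus falls from $\delta$ to $\delta^2$.

(b) Let $v_i$ be uniform on $\{1,1+\delta\}$. Draw $\epsilon_i$ from $D$ if $v_i=1$, and set $\epsilon_i=0$ otherwise. The expected surplus falls from $3\delta/8$ to at most $3\delta^2/4$.

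(c) Two large ads have values $2+\delta$ and $2$, and two small ads have value $1$ each, so the surplus is $\delta$. All four draw from $D$. If no increment is negative, the first large ad ties with the pair and the surplus is $0$. If exactly one is negative, which has probability at most $4\delta$, the two best options are within $\delta$ of each other and the surplus is at most $2\delta$. The remaining cases have probability at most $6\delta^2$ and bounded surplus. The expected surplus is therefore $O(\delta^2)$.
\end{proof}

\section{Conclusion}

For additive i.i.d.\ data, the conclusion of~\cite{BHV14} that data cannot hurt two advertisers is the first case, $\rho_1=1$, of an exact guarantee on total surplus that decays like $(\ln m)/m$ with the number of losers. It remains to settle the logarithmic factor for slot-specific data, and to find the corresponding constants when the publisher sets a reserve price.

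\end{document}
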